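# A competitive algorithm for many defective edges in a hypergraph of unbounded rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic algorithm that identifies the $d$ defective edges of a hypergraph $E$ of rank $r\ge 3$, where $d$ is unknown and no defective edge contains another. If $d\ge c_0r$ for an absolute constant $c_0$, or if $1\le d\le r/5$, it uses at most $d\log_2(|E|/d)+O(r\log r)F(d,r)$ edge tests. The function $F$ is explicit. It equals $(\sqrt{2d/r}+O(1))^r$ in the first range and is at most $(1+r/d)^d$ in the second. For $d\ge2$, some hypergraphs require $\frac23F(d,r)$ tests. So in both ranges the worst-case additive term is determined within a factor $O(r\log r)$, where earlier bounds left gaps exponential in $r$ or in $d$. Some restriction on $d/r$ is necessary.

*Keywords:* Competitive algorithm; Hypergraph; Edge test; Group testing; Monotone DNF

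## 1. Introduction

We identify a hypergraph with its family $E$ of nonempty edges and write $V(E)$ for their union. Its *rank* is the largest size of an edge. It is an *$r$-graph* if all edges have size $r$.

An unknown family $D\subseteq E$ consists of $d$ *defective* edges, none of which contains another. An *edge test* on $S\subseteq V(E)$ is *positive* if $S$ contains a defective edge and *negative* otherwise. The task is to identify $D$ by few adaptive tests. An algorithm is *competitive* if it does so without knowing $d$. We count tests only, not running time.

Aigner [2] posed the problem for graphs. For $d=1$, Damaschke [8] showed that $\lceil\log_2|E|\rceil+1$ tests suffice in a graph, and Triesch [14] obtained $\lceil\log_2|E|\rceil+r-1$ in rank $r$. For graphs and known $d$, Johann [11] obtained $d(\lceil\log_2(|E|/d)\rceil+7)$. Hwang [10] gave a competitive algorithm for graphs with $d(\lceil\log_2|E|\rceil+4)$ tests. Chen and Hwang [7] treated $r$-graphs, and then all hypergraphs of a fixed rank $r$, by a competitive algorithm with

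$$d\lceil\log_2|E|\rceil+(r-1)^{\lfloor r/2\rfloor}d^r+o(d^r)$$

tests.

When $E$ consists of all nonempty sets of at most $r$ out of $n$ vertices, the problem is that of learning a monotone DNF from membership queries. The closest earlier work is that of Abasi, Bshouty and Mazzawi [1] in this setting, with $d$ known. Apart from a term $O(rd\log n)$, they obtained the following orders of magnitude. The first lower bound is due to Angluin and Chen [4].

| Range | Lower bound | Deterministic | Randomized |
|---|---|---|---|
| $d\ge r$ | $(2d/r)^{r/2}$ | $(3e)^r(rd)^{r/2+3/2}$ | $\sqrt r(3e)^rd^{r/2+1}\log d$ |
| $d<r$ | $(r/d)^{d-1}$ | $r^{d-1}$ | $\binom{r+d}{d}\sqrt{rd}\log(rd)$ |

They noted gaps of about $r^{r/2}$ and $c^d$, for a constant $c$, in the two ranges, and asked for them to be closed.

In this paper $r$ is not treated as a constant, and all implied constants are absolute. For $d\ge1$ define

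$$F(d,r)=\begin{cases}\ell^{\,r}\,(1+1/\ell)^{(d-r\binom{\ell}{2})/\ell}&\text{if } d\ge r,\text{ where } r\binom{\ell}{2}\le d<r\binom{\ell+1}{2},\\[4pt] t^{\,d}\,(1+1/t)^{r-(t-1)d}&\text{if } d<r,\text{ where }(t-1)d\le r<td,\end{cases}$$

with $\ell$ and $t$ integers. In the first case $F(d,r)^{1/r}=\sqrt{2d/r}+O(1)$. In the second, $F(d,r)$ is the largest product of $d$ positive integers with sum $r+d$.

We give a competitive algorithm for any hypergraph of rank $r\ge3$. If $d\ge c_0r$ or $1\le d\le r/5$, where $c_0$ is an absolute constant, it needs at most

$$d\log_2\frac{|E|}{d}+O(r\log r)\,F(d,r)\tag{1}$$

tests (Theorem 2). For $d\ge2$ and any $m\ge d+F(d,r)$, there is a hypergraph with $m$ edges on which every competitive algorithm needs

$$\max\Big\{d\log_2\frac md,\ \frac23F(d,r)\Big\}$$

tests (Theorem 3). Similar bounds with $F(d-1,r)$ hold when $d$ is known. Thus both gaps of [1] shrink to a factor $O(r\log r)$, unless $d$ and $r$ are within a constant factor of each other. For fixed $r$, the additive term $d^r$ of [7] becomes $O(d^{r/2})$, which is the optimal order. The main step is a sharp inequality for independent sets in a hypergraph with a given number of edges (Theorem 1).

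The result has three limits.

- For $r/5<d<c_0r$ we determine the additive term only as $2^{\Theta(r)}$. Section 5 shows that (1) fails at $d=3r/2$ for large $r$.
- For bounded $d$, the bound $O(r^{d-1})$ of [1] already has the right order, and we do not improve it.
- The lower bound uses edges of different sizes. For $r$-graphs with $d\ge c_0r$, (1) improves the additive term $(6e)^rd^{(r+1)/2}$ of Chang, Fu and Shih [6], but we claim no optimality. Angluin and Chen [3] learn an $r$-graph on $n$ vertices by a randomized algorithm with $O(2^{4r}d\cdot\mathrm{poly}(r,\log n))$ tests.

## 2. The general approach

Given a hypergraph $I$, call a vertex set *independent* if it contains no edge of $I$. Write $\deg v$ for the number of edges of $I$ that contain $v$. In the algorithm, $I$ is the family of defective edges found so far. As in [1,3], we look for further edges by testing independent sets, and we call these tests *probes*. Three questions arise.

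(i) How is a new edge extracted from a positive probe?

(ii) How much can one negative probe rule out?

(iii) How is the number of negative probes kept free of factors $\log|E|$ and $\log d$?

(i) We use the procedure of Triesch and Johann described in [7]. We include a proof that allows nested edges in $E$.

**Lemma 1.** *Let $E$ have rank at most $r$. If $S$ is known to be positive, then a defective edge in $S$ can be found with at most $\log_2|E|+2r$ tests.*

**Proof.** We maintain disjoint sets $L,X$ such that $L\cup X$ is positive and every defective edge in it contains $L$. Start with $L=\emptyset$ and $X=S$. Suppose $L$ is negative, and let $\mathcal E=\{f\in E:L\subseteq f\subseteq L\cup X\}$.

Order $X$ as $v_1,v_2,\dots$ greedily, so that the number $m_i$ of members of $\mathcal E$ whose first vertex in $X$ is $v_i$ is nonincreasing. Let $i$ be the largest index for which $L\cup\{v_i,v_{i+1},\dots\}$ is positive. Then $m_i\ge1$, and one test compares $i$ with any given index. By Kraft's inequality and the monotonicity of the $m_i$, a search tree finds $i$ with at most $\lceil\log_2(|\mathcal E|/m_i)\rceil$ tests.

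Replace $L$ by $L\cup\{v_i\}$ and $X$ by $\{v_{i+1},\dots\}$. The invariant is preserved, and the new $\mathcal E$ has $m_i$ members. Test $L$. If it is positive, it is a defective edge; otherwise repeat. There are at most $r$ rounds, and the logarithms telescope. □

(ii) A *weighting* of a hypergraph $I$ assigns a number $w(A)\ge0$ to each independent set $A$, so that $\sum_{A\subseteq S}w(A)\le1$ for every independent $S$. Call a pair of reals $a,b>1$ *admissible* if

$$\sum_A w(A)\,b^{-|A|}\le a^{|I|}\tag{2}$$

for every hypergraph $I$, of any rank and on any finite vertex set, and every weighting $w$ of $I$.

Suppose $(a,b)$ is admissible, and place arbitrary nonnegative weights on the independent sets of size at most $k$. Divide them by the largest total weight inside one independent set, and apply (2). This shows that

$$\text{some independent set contains at least a fraction } a^{-|I|}b^{-k}\text{ of the total weight.}\tag{3}$$

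The two-parameter form of (2) is modelled on bounds for the number of small maximal independent sets in a graph, such as that of Eppstein [9]. Fractional covers of independent $k$-sets were studied, in the complementary graph, by Balogh et al. [5]. Both works use the number of vertices as the parameter, while we need the number of edges.

(iii) Probes are chosen as in the greedy algorithm for set cover [12], whose usual analysis loses the logarithm of the number of candidates. To remove $\log|E|$, we first put all vertices outside $V(I)$ into every probe, as in [1], and record only subsets of $V(I)$. To remove $\log d$, we use the next lemma. Its marking rule is adapted from Luby [13].

**Lemma 2.** *Let $I$ have at most $d$ edges and rank at most $r$. Let $U$ be a family of independent $r$-subsets of $V(I)$. Then some independent set contains at least $|U|^2/(4ed)^r$ members of $U$.*

**Proof.** Mark each $v\in V(I)$ independently with probability $1/(2\deg v)$. In each edge $f$ fix a vertex $\mu(f)$ of least degree. Let $S$ consist of the marked vertices, except for the vertices $\mu(f)$ of the fully marked edges $f$. Then $S$ is independent.

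Let $A\in U$. For each edge $f$ with $\mu(f)\in A$, choose $z(f)\in f\setminus A$, and note that $\deg z(f)\ge\deg\mu(f)$. If all of $A$ is marked and no $z(f)$ is marked, then $A\subseteq S$. Hence

$$\Pr[A\subseteq S]\ge\prod_{v\in A}\frac1{2\deg v}\Big(1-\frac1{2\deg v}\Big)^{\deg v}\ge\frac1{\pi(A)},\qquad\text{where }\pi(A)=\prod_{v\in A}4\deg v.$$

So some independent set contains at least $\sum_{A\in U}1/\pi(A)$ members of $U$. Also $\sum_{A\in U}\pi(A)\le(4rd)^r/r!\le(4ed)^r$. The Cauchy–Schwarz inequality completes the proof. □

## 3. Two families of admissible pairs

Suppose that a pair $a,b>1$ is not admissible. Choose $I$ and $w$ violating (2), on a vertex set $W$ that is as small as possible, and subject to this with $|I|$ as small as possible. Then $W\ne\emptyset$, and no edge of $I$ contains another.

Let $Z>a^{|I|}$ be the left side of (2). Let $A$ be a random independent set, drawn with probability $w(A)b^{-|A|}/Z$. Put $p_v=\Pr[v\in A]$. For $R\subseteq W$, let $\kappa(R)$ be the number of edges that meet $R$.

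**Lemma 3.** *If $T,R\subseteq W$ are disjoint and not both empty, then*

$$\mathbb E\Big[b^{|A\cap T|}\,\mathbf 1\{A\cap R=\emptyset\text{ and }A\cup T\text{ is independent}\}\Big]<a^{-\kappa(R)}.$$

**Proof.** We may assume that $T$ is independent, since otherwise the left side is zero. On $W'=W\setminus(T\cup R)$ consider

$$I'=\{f\setminus T:f\in I,\ f\cap R=\emptyset\}.$$

A set $B\subseteq W'$ is independent in $I'$ exactly when $B\cup T$ is independent in $I$. For such $B$ put $w'(B)=\sum_{T'\subseteq T}w(B\cup T')$. If $S$ is independent in $I'$, then

$$\sum_{B\subseteq S}w'(B)=\sum_{B\subseteq S\cup T}w(B)\le1,$$

so $w'$ is a weighting of $I'$. The sum $\sum_Bw'(B)b^{-|B|}$ equals $Z$ times the expectation in the lemma. By minimality it is at most $a^{|I'|}\le a^{|I|-\kappa(R)}<Za^{-\kappa(R)}$. □

Taking $T=\emptyset$ and $R=\{v\}$, or taking $R=\emptyset$, gives

$$1-p_v<a^{-\deg v},\qquad \Pr[T\subseteq A]<b^{-|T|}\quad(T\ne\emptyset).\tag{4}$$

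In particular $0<p_v<1/b$, so no edge is a singleton. Taking $T=\{v\}$ and $R=\emptyset$ shows that no vertex has degree zero.

**Theorem 1.** *There is an absolute constant $\ell_0\ge3$ such that the following pairs are admissible:*

(a) *$b=1+1/t$ and $a=t\,b^{-(t-1)}$, for every integer $t\ge6$;*

(b) *$a=(1+1/\ell)^{1/\ell}$ and $b=\ell\,a^{-\binom\ell2}$, for every integer $\ell\ge\ell_0$.*

Both parts are sharp. Give weight 1 to each maximal independent set. Then equality holds in (2) for disjoint edges of sizes $t$ and $t+1$ in (a), and for disjoint complete graphs of orders $\ell$ and $\ell+1$ in (b).

**Proof.** In each part, suppose the pair is not admissible and take a minimal counterexample as above.

(a) We have $a=(t+1)(1+1/t)^{-t}$. Moreover $(1+1/t)^{2t}\le t+1$, since $(7/6)^{12}<7$ and $e^2<8$. Thus $a^2\ge t+1$. A vertex of degree at least 2 would give, by (4),

$$1=p_v+(1-p_v)<\frac{t}{t+1}+\frac1{t+1}=1.$$

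So the edges are pairwise disjoint.

Let $f$ be an edge of size $k$, and put $j=|A\cap f|\le k-1$. Apply Lemma 3 with $T=f\setminus\{v\}$ and $R=\{v\}$, and sum over $v\in f$. This gives

$$\mathbb E[(k-j)b^j]<k/a.$$

Over the integers $j\ge0$, the sequence $(j+1)b^{-j}$ is largest at $j=t-1$, where it equals $a$. Therefore $k/(k-j)\le j+1\le ab^j$ in every outcome, a contradiction.

(b) Suppose there are counterexamples for arbitrarily large $\ell$. All estimates below are for $\ell\to\infty$ and are uniform over the vertices. Put $\alpha=\ln a$. Then

$$\alpha=(1+o(1))\ell^{-2},\qquad b=(e^{-1/2}+o(1))\ell.$$

Consecutive terms of the sequence $k\,a^{-\binom k2}$ have ratio $(1+1/k)a^{-k}$. This ratio decreases in $k$ and equals 1 at $k=\ell$. Hence

$$k\,a^{-\binom k2}\le b\qquad\text{for all integers }k\ge1.\tag{5}$$

Let $N(v)=\{u:\{u,v\}\in I\}$ and $g_v=|N(v)|$. Let $h_v=\deg v-g_v$ be the number of edges of size at least 3 at $v$. Put

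$$\kappa_v=\kappa(N(v)),\qquad s_v=\sum_{u\in N(v)}p_u,\qquad y_v=\ell p_v.$$

*Step 1. Every vertex $v$ satisfies*

$$p_v=\frac{1+o(1)}\ell,\qquad g_v=(1+o(1))\ell,\qquad h_v=o(\ell),\qquad\kappa_v=\big(\tfrac12+o(1)\big)\ell^2.\tag{6}$$

By (4),

$$\alpha(g_v+h_v)<-\ln(1-p_v)=(1+o(1))p_v.\tag{7}$$

Lemma 3 with $T=\{v\}$ and $R=N(v)$ gives

$$(b-1)p_v+\Pr[A\cup\{v\}\text{ is independent}]<a^{-\kappa_v}.$$

By (4) and the union bound, this probability is at least $1-\min\{s_v,1\}-h_vb^{-2}$. By (7), $h_vb^{-2}=O(p_v)$. Thus

$$(e^{-1/2}-o(1))\,y_v\le a^{-\kappa_v}-1+\min\{s_v,1\}.\tag{8}$$

Put $\zeta_v=\alpha g_v/p_v$ and $\zeta=\min_v\zeta_v$. By (7), $0\le\zeta\le\zeta_v\le1+o(1)$. Counting only edges of size 2, we have

$$\kappa_v\ge\frac12\sum_{u\in N(v)}g_u\ge\frac{\zeta s_v}{2\alpha}.\tag{9}$$

Let $\psi(s)=s-1+e^{-\zeta s/2}$ for $s\ge0$. This function is convex, with $\psi(0)=0$ and $\frac13\le\psi'\le1$. From (8) and (9),

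$$(e^{-1/2}-o(1))\,y_v\le\psi(\min\{s_v,1\}).\tag{10}$$

Since $\psi(1)=e^{-\zeta/2}$, every vertex has $y_v\le(1+o(1))Y$, where $Y=e^{(1-\zeta)/2}$. Consequently

$$s_v\le(1+o(1))\,g_vY/\ell=(1+o(1))\,\zeta_vYy_v.$$

Substituting in (10) and dividing by $y_v$, we obtain

$$e^{-1/2}-o(1)\le\frac{\psi(\zeta_vYy_v)}{y_v}.\tag{11}$$

By convexity, the right side does not decrease when $y_v$ is replaced by a larger number. Choose $v$ with $\zeta_v=\zeta$, and replace $y_v$ by its upper bound $(1+o(1))Y$. As $e^{-1/2}Y=\psi(1)$, the result is

$$\psi(1)-o(1)\le\psi(\zeta e^{1-\zeta}).$$

Since $\psi'\ge\frac13$, this gives $\zeta e^{1-\zeta}\ge1-o(1)$. The function $\zeta e^{1-\zeta}$ attains its maximum value 1 only at $\zeta=1$. Hence $\zeta=1+o(1)$. It follows that $Y=1+o(1)$, and that $\zeta_v=1+o(1)$ for every $v$.

Now (11) reads

$$e^{-1/2}-o(1)\le\frac{y_v-1+e^{-y_v/2}}{y_v}.$$

The right side is strictly increasing in $y_v$ and equals $e^{-1/2}$ at $y_v=1$. Together with $y_v\le1+o(1)$, this gives $y_v=1+o(1)$. The estimate for $g_v$ follows from $\zeta_v=1+o(1)$, and that for $h_v$ from (7). Finally, (8) bounds $\kappa_v$ from above and (9) bounds it from below. This proves (6).

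*Step 2. A complete graph of order $(1+o(1))\ell$.*

Fix a vertex $v$. The number of edges of size 2 that meet $N(v)$ is

$$\frac12\sum_{u\in N(v)}\big(g_u+|N(u)\setminus N(v)|\big),$$

and it is at most $\kappa_v$. So (6) gives $\sum_{u\in N(v)}|N(u)\setminus N(v)|=o(\ell^2)$. Therefore the set

$$K=\{u\in W:|N(u)\setminus N(v)|\le\ell/20\}$$

contains all but $o(\ell)$ vertices of $N(v)$. All neighbourhoods have size $(1+o(1))\ell$, so any $u,u'\in K$ satisfy $|N(u')\setminus N(u)|\le\ell/10+o(\ell)$.

Suppose that a pair $T=\{u,u'\}\subseteq K$ of distinct vertices is not an edge. Lemma 3 with $R=N(u)$ gives

$$\Pr[A\cap T\ne\emptyset\text{ and }A\cup T\text{ is independent}]<\frac{a^{-\kappa_u}}b=\frac{1+o(1)}\ell.$$

If $u\in A$ and $A\cup T$ is not independent, then one of the following holds:

- $A$ contains $\{u,z\}$ for some $z\in N(u')\setminus N(u)$;
- $A$ contains $f\setminus\{u'\}$ for some edge $f\ni u'$ of size at least 3.

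These are at most $\ell/10+o(\ell)$ events, each of probability less than $b^{-2}$ by (4). The same holds with $u$ and $u'$ exchanged. Thus

$$\Pr[A\cap T\ne\emptyset]\le\frac{1+e/5+o(1)}\ell.$$

But this probability is at least $p_u+p_{u'}-b^{-2}=(2-o(1))/\ell$, a contradiction.

So every pair in $K$ is an edge. By (6), $k=|K|=(1+o(1))\ell$ and $|K\setminus N(v)|=o(\ell)$.

*Step 3. The edges leaving $K$.*

No edge contains another. So, apart from the $\binom k2$ pairs, every edge that meets $K$ meets it in exactly one vertex. Call these edges *outgoing*. Let $x_u$ be their number at $u\in K$, and let $x=\sum_{u\in K}x_u$. By (6), $x_u=o(\ell)$ and $x=o(\ell^2)$.

We claim that every outgoing edge $f$ at $u$ satisfies, for large $\ell$,

$$\Pr[A\cap K=\emptyset\text{ and }f\setminus\{u\}\subseteq A]\le0.98/\ell.\tag{12}$$

If $|f|\ge3$, this follows from (4). Let $f=\{u,z\}$. Since $z\notin K$, we have $|N(z)\setminus K|\ge\ell/20-o(\ell)$. At least $(\frac1{40}-o(1))\ell^2$ edges of size 2 meet $N(z)\setminus K$, and none of them lies inside $K$. Hence

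$$\kappa(K\cup N(z))\ge\big(\tfrac12+\tfrac1{40}-o(1)\big)\ell^2.$$

Lemma 3 with $T=\{z\}$ and $R=K\cup N(z)$ now bounds the probability by $(e^{-1/40}+o(1))/\ell$. As $e^{-1/40}<0.98$, the claim follows.

Put $q=\Pr[A\cap K=\emptyset]=1-\sum_{u\in K}p_u$. For $u\in K$, Lemma 3 with $T=\{u\}$ and $R=K\setminus\{u\}$ gives

$$bp_u+\Pr[A\cap K=\emptyset\text{ and }A\cup\{u\}\text{ is independent}]<a^{-\binom k2-(x-x_u)}.$$

The inequality remains true if we multiply the probability by $b/k<1$. By (12), the probability is at least $q-0.98x_u/\ell$. Sum over $u\in K$, divide by $b$, and use (5). We get

$$1-\frac{0.98\,x}{k\ell}<\frac1k\sum_{u\in K}a^{-(x-x_u)}\le1-(1-o(1))\frac{x}{\ell^2},$$

where the last step uses $\alpha x=o(1)$ and $\sum_{u\in K}(x-x_u)=(k-1)x$. For $x=0$ this says $1<1$. For $x>0$ it is false for large $\ell$, because $k=(1+o(1))\ell$. This contradiction proves (b). □

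## 4. An algorithm for hypergraphs

The algorithm has two stages. The first finds every vertex that lies in a defective edge, and the second settles the remaining $r$-sets. Independence always refers to the current $I$. The families $U$ below may contain sets that are not edges of $E$.

Number the vertices of $V(I)$ as $v_1,v_2,\dots$ in the order in which they entered $V(I)$. For $A\subseteq V(I)$, put $\omega(A)=\prod_{v_i\in A}1/i$.

**Algorithm GP** (greedy probing)

Input: $E$ and $r$. Set $I=\emptyset$.

*The discovery stage:*

*Step 1:* Let $U$ consist of the independent subsets of $V(I)$, of size at most $r-1$, that lie in no negative probe made so far. The empty set is allowed. If $U=\emptyset$, go to the checking stage.

*Step 2:* Choose an independent $S\subseteq V(I)$ that maximizes the total $\omega$-weight of the members of $U$ it contains. Probe $S\cup(V(E)\setminus V(I))$.

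*Step 3:* If the probe is positive, find a defective edge in it by Lemma 1 and add this edge to $I$. In either case, return to Step 1.

*The checking stage:*

*Step 1:* Let $U$ consist of all independent $r$-subsets of $V(I)$.

*Step 2:* If $U=\emptyset$, output $I$ and stop. Otherwise probe an independent $S\subseteq V(I)$ that contains the most members of $U$.

*Step 3:* If the probe is negative, delete these members from $U$. If it is positive, find a defective edge in $S$ by Lemma 1 and move this edge from $U$ to $I$. Return to Step 2.

**Theorem 2.** *Let $c_0=\binom{\ell_0}2$ and $r\ge3$. Let $E$ have rank at most $r$ and contain $d\ge1$ defective edges, none containing another. Algorithm GP identifies them without knowing $d$. If $d\ge c_0r$ or $d\le r/5$, it uses at most*

$$d\log_2\frac{|E|}d+O(r\log r)\,F(d,r)$$

*tests. Otherwise it uses at most $d\log_2(|E|/d)+2^{O(r)}$ tests.*

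**Proof.** A probe contains no edge of $I$, so every positive probe yields a new defective edge. The positive probes and the searches following them cost at most

$$d(\log_2|E|+2r+1)\tag{13}$$

tests in all.

Since $V(I)$ only grows, every probe of the discovery stage contains all vertices that are still outside $V(I)$ at any later time. Suppose that $f\in D\setminus I$ at the end of this stage. The set $f\cap V(I)$ is independent, because no defective edge contains another. If it had at most $r-1$ vertices, it would lie in a negative probe. That probe would contain all of $f$, which is impossible. So $f$ is an independent $r$-subset of $V(I)$. Hence $D\setminus I\subseteq U$ throughout the checking stage, $V(I)$ no longer changes, and the output is $D$.

To count the negative probes, fix an admissible pair $(a,b)$ and put $H=a^db^r$. The pair is used only in the analysis.

In the discovery stage, let $n=|V(I)|\le rd$ and

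$$\Phi=\frac1{n+1}\sum_{A\in U}\omega(A).$$

Initially $\Phi=1$. Suppose a positive probe raises $n$ to $n'\ge n$. By the observation on probes above, each member of the new $U$ meets the old $V(I)$ in a member of the old $U$. So the total weight grows by a factor of at most

$$\prod_{i=n+1}^{n'}\Big(1+\frac1i\Big)=\frac{n'+1}{n+1},$$

and $\Phi$ does not increase. By (3) with $k=r-1$, a negative probe multiplies $\Phi$ by at most $1-b/H$. While $U\neq\emptyset$, we have $\Phi\ge(rd+1)^{-r}$. The stage therefore has at most $1+(H/b)\,r\ln(rd+1)$ negative probes.

In the checking stage, put $u=|U|$ and $Q=(4ed)^r$. The number $u$ never increases. By Lemma 2 and (3), a negative probe lowers it by at least $\max\{u^2/Q,\ u/H,\ 1\}$. We distinguish three ranges.

- While $u>Q/H$, each negative probe empties $U$ or raises $1/u$ by at least $1/Q$. There are at most $H+1$ such probes.
- While $H<u\le Q/H$, each multiplies $u$ by at most $e^{-1/H}$. There are at most $1+H\ln^+(Q/H^2)$ such probes, where $\ln^+=\max\{\ln,0\}$.
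- Once $u\le H$, at most $H$ negative probes remain.

Altogether, the number of negative probes is at most

$$3+H\Big(2+\frac{r\ln(rd+1)}b+\ln^+\frac{(4ed)^r}{H^2}\Big).\tag{14}$$

If $d\ge c_0r$, then the integer $\ell$ in the definition of $F$ is at least $\ell_0$. The pair in Theorem 1(b) gives $H=F(d,r)\ge\ell^r$. Also $b>\ell/2$ and $d<r\ell^2$. Thus

$$\frac{\ln(rd+1)}b\le\frac{4\ln(r\ell)}\ell=O(\log r),\qquad\frac{(4ed)^r}{H^2}\le(4er)^r.$$

So (14) is $O(r\log r)F(d,r)$. The expression (13) exceeds $d\log_2(|E|/d)$ by $d(\log_2d+2r+1)$. This is $O(r\log r)\ell^r$, because $d<r\ell^2$ and $r,\ell\ge3$.

If $d\le r/5$, then the integer $t$ in the definition of $F$ is at least 6. The pair in Theorem 1(a) gives $H=F(d,r)\ge6^d$. Since $d\le r$, both (14) and $d(\log_2d+2r+1)$ are $O(r\log r)F(d,r)$.

In the remaining case, use Theorem 1(b) with $\ell=\ell_0$. Then $H\le\ell_0^r$ and $d=O(r)$, so both quantities are $2^{O(r)}$. □

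If $d=0$, the algorithm stops after one test. If $d\ge2$ is known, it can stop as soon as $|I|=d$. Every probe is then made with $|I|\le d-1$. So (1) holds with $F(d-1,r)$ in place of $F(d,r)$, provided that $d-1\ge c_0r$ or $d-1\le r/5$. Under this condition, a monotone DNF on $n$ variables with $d$ terms of size at most $r$ can be learned with $rd\log_2n+O(r\log r)F(d-1,r)$ membership queries.

## 5. A lower bound

The two constructions below are those of Angluin and Chen [4] and of Abasi, Bshouty and Mazzawi [1], with the sizes of the parts balanced.

**Theorem 3.** *Let $r\ge3$, $d\ge2$ and $m\ge d+F(d,r)$ be integers. There is a hypergraph $E$ of rank $r$ with $m$ edges on which every competitive algorithm uses at least*

$$\max\Big\{d\log_2\frac md,\ \frac23F(d,r)\Big\}$$

*tests for some $D$ of size $d$. If the number of defective edges is known to be $d+1$, then at least $\frac23F(d,r)-1$ tests are needed on $E$ in the worst case.*

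**Proof.** We construct a hypergraph $J$ with $d$ edges and a family $\mathcal A$ of $r$-sets independent in $J$.

If $d\ge r$, put $j=\lfloor(d-r\binom\ell2)/\ell\rfloor<r$. Take $r$ disjoint complete graphs, $j$ of order $\ell+1$ and the rest of order $\ell$. Form $J$ by adding singleton edges on new vertices until there are $d$ edges. Let $\mathcal A$ consist of the sets with exactly one vertex in each complete graph. Then $|\mathcal A|=\ell^{r-j}(\ell+1)^j$, which lies between $\frac23F(d,r)$ and $F(d,r)$.

If $d<r$, let $J$ consist of $d$ disjoint edges, of sizes $t$ or $t+1$, with $r+d$ vertices in all. Their sizes are at most $\lceil r/d\rceil+1\le r$. Let $\mathcal A$ consist of the sets obtained from $V(J)$ by omitting one vertex of each edge. Then $|\mathcal A|=F(d,r)$.

In both cases, form $E$ from $J\cup\mathcal A$ by adding singleton edges on new vertices until $|E|=m$. No edge of $E$ contains another. Thus all $\binom md\ge(m/d)^d$ choices of $D$ are possible, which gives the bound $d\log_2(m/d)$.

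Now answer every test as if $D=J$. A test separates $J$ from $J\cup\{A\}$, where $A\in\mathcal A$, only if the tested set contains $A$ and is independent in $J$. The union of two distinct members of $\mathcal A$ contains an edge of $J$. So each test excludes at most one $A$. A competitive algorithm must exclude all of them before it outputs $J$. An algorithm which knows that $|D|=d+1$ must exclude all but one. □

Since $F(d,r)\ge2^{\min\{d,r\}}$, Theorems 2 and 3 show that the worst-case additive term is $2^{\Theta(r)}$ for $r/5<d<c_0r$. The function $F$ does not describe it throughout this range.

Indeed, the three edges $\{1,2\},\{1,3,4\},\{2,3,4\}$ have five maximal independent sets, all of size 2. Let $J$ consist of $k\ge2$ disjoint copies of these edges, and let $\mathcal A$ be its family of maximal independent sets. For $E=J\cup\mathcal A$, with $r=2k$ and $d=3k$, the argument above forces $5^k=25^{k/2}$ tests. However, $F(3k,2k)=24^{k/2}$ and $d\log_2|E|=O(k^2)$, so (1) fails for large $k$.

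We have not determined the exponential rate in this intermediate range, nor an explicit value of $c_0$. We also do not know whether the factor $r\log r$ in (1) can be removed.
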